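# Online Differentially Private Clustering with Approximation Ratio Close to One

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\varepsilon,\delta)$-differentially private (DP) Euclidean $(k,p)$-clustering of a stream of $n$ points, where the $k$ centers released after each arrival must be optimal up to a factor $1+\alpha$ and an additive error. On a static input, even ratio 1 needs additive error only $\tilde O(kd/\varepsilon)$. We prove that the online problem is polynomially harder. For every fixed $p\ge1$, $k\ge2$, $\delta\le 1/n$, small $\alpha$ and $n\gg k/\varepsilon$, the additive error is
$$\tilde\Omega\left(\min\left\{\frac{k}{\varepsilon\sqrt\alpha},\ \Big(\frac k\varepsilon\Big)^{2/3}n^{1/3}\right\}\right)$$
already in logarithmic dimension. For $k$-means and $k$-median we match this up to a factor $\tilde O(d)$, with an exponential-time algorithm that is also accurate on adaptive streams. On large inputs, private semi-coresets of the same multiplicative accuracy need the larger error $\tilde\Omega(k/(\varepsilon\alpha))$.

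For $p>3$, the dependence on $k$ is no longer linear: on long adaptive streams with $\alpha\le k^{-4}$, the error is $\tilde\Omega\big(k^{3/2-1/(p-1)}/(\varepsilon\sqrt\alpha)\big)$.

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a published computation can reveal about any one input record. When records keep arriving and the result is republished each time, the guarantee must cover all the publications together.

We study this requirement for *$(k,p)$-clustering*, which asks for a set $C$ of $k$ centers minimizing $\mathrm{cost}_X(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. A private algorithm has both an approximation ratio and an additive error. Our subject is how the second must grow as the first approaches 1.

**DP Online Clustering.** For constant ratios, the answer is known. Following Epasto et al. (2023) and Dupré la Tour et al. (2024), Cohen et al. (2026) obtained additive error $\tilde O(k^{2.5}\sqrt d/\varepsilon)$ for every fixed $p$ by converting the input into a private semi-coreset stream. Andersson et al. (2026) reduced the error to $\tilde O(k\sqrt d/\varepsilon)$, which matches the static lower bound of Peter et al. (2024). At a large enough constant ratio, being online therefore costs only logarithmic factors.

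**Ratios Close to One.** Cohen et al. (2026) ask whether the multiplicative error of their reduction can be made $1+o(1)$, what the right dependence on $k$ is, and whether accuracy can hold against adaptive adversaries. Static lower bounds do not separate ratio 1 from a constant ratio in low dimension, because the exponential mechanism attains ratio 1 with error $\tilde O(kd/\varepsilon)$. Online, the $k$-means algorithm of Dupré la Tour et al. (2024), run with an exact solver, attains ratio $1+\alpha$ with error $k^{\tilde O(1/\alpha^2)}\cdot\tilde O(\sqrt d/\varepsilon)$. We know of no earlier online clustering lower bound that is polynomial in $1/\alpha$ or in $n$.

### 1.1 Our Contributions

Our first result is such a lower bound. It holds regardless of running time and memory.

**Theorem 1** (Informal version of Theorem 5). *Fix $p\ge1$. Let $k\ge2$ and $\delta\le1/n$, and let $H=\min\{1/\alpha,(\varepsilon n/k)^{2/3}\}$ be large. In dimension $O(\log(kH))$, every $(\varepsilon,\delta)$-DP online algorithm with ratio $1+\alpha$ has additive error $\tilde\Omega(k\sqrt H/\varepsilon)$, even on oblivious streams.*

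For $k$-means and $k$-median in polylogarithmic dimension, this is the correct dependence on all of $k$, $\alpha$, $\varepsilon$ and $n$, up to $\mathrm{polylog}(n/\delta)$ factors.

**Theorem 2** (Informal version of Theorem 12). *For $p\in[1,2]$, $k\ge2$, $\delta>0$ and $H\ge1$, an exponential-time $(\varepsilon,\delta)$-DP online algorithm has ratio $1+\alpha$ and additive error $\tilde O(kd\sqrt H/\varepsilon)$, even on adaptive streams.*

This rate cannot be obtained from a semi-coreset guarantee. On large inputs, a private semi-coreset with multiplicative error $1+\alpha$ needs additive error $\tilde\Omega(k/(\varepsilon\alpha))$ (Corollary 10).

In the constant-ratio results above, $p$ affects only the constants. Here it changes the exponent of $k$.

**Theorem 3** (Informal version of Theorem 11). *Fix $p>3$. Let $k\ge2$ and $\delta\le1/n$, let $\alpha\le k^{-4}$ be small, and let $n$ be large. In dimension $O(\log(1/\alpha))$, every $(\varepsilon,\delta)$-DP online algorithm with ratio $1+\alpha$ on adaptive streams has additive error $\tilde\Omega\big(k^{3/2-1/(p-1)}/(\varepsilon\sqrt\alpha)\big)$.*

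For $p>2$ our algorithm has exponent $3/2-1/p$, so the upper and lower exponents both tend to $3/2$ as $p$ grows.

**Table 1.** Additive errors for $\varepsilon=\Theta(1)$ and long streams, omitting logarithmic factors.

| Source | Setting | Ratio | Additive error |
|---|---|---|---|
| Exponential mechanism | static | $1$ | $\le kd$ |
| Peter et al. (2024) | static | $O(1)$ | $\ge k\sqrt d$ |
| Cohen et al. (2026) | oblivious | $O(1)$ | $\le k^{2.5}\sqrt d$ |
| Andersson et al. (2026) | oblivious | $O(1)$ | $\le k\sqrt d$ |
| Theorem 5 | oblivious | $1+\alpha$ | $\ge k/\sqrt\alpha$ |
| Theorem 12 | adaptive, $p\le2$ | $1+\alpha$ | $\le kd/\sqrt\alpha$ |
| Theorem 11 | adaptive, $p>3$, $\alpha\le k^{-4}$ | $1+\alpha$ | $\ge k^{3/2-1/(p-1)}/\sqrt\alpha$ |
| Theorem 12 | adaptive, $p>2$ | $1+\alpha$ | $\le k^{3/2-1/p}d/\sqrt\alpha$ |

### 1.2 Technical Overview

**Asking Queries by Inserting Points.** We follow the sequential embedding of Jain et al. (2023): insert the secret records first, and then use public points to pose one query after another. They proved an $n^{1/3}$ lower bound for selecting the largest coordinate of a sum. Li, Wang and Ye (2026) extended it to $1/\sqrt\alpha$ under relative error $\alpha$. These are the closest earlier results. Their instances use records in $\{0,1\}^M$ for $M$ queries. Scaling these into a Euclidean unit ball loses a factor $\sqrt M$, which is the whole lower bound.

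We instead build a *reader*, a two-center gadget with a nearly optimal state for each $s\in\{\pm1\}^m$, where $m\approx\log M$. In state $s$, a point $x$ receives a discount proportional to $|\langle x,s\rangle|$. Public points fix the query coordinates of $s$, and the last coordinate then reveals the sign of a sum of halfspace queries. Since a parity is a short combination of halfspaces, these signs violate privacy. This step draws on Fourier attacks (Dwork and Yekhanin, 2008) and tracing (Dwork et al., 2015). The richness of halfspaces and of $|\langle x,s\rangle|$ was exploited earlier by Muthukrishnan and Nikolov (2012) and by Li, Wang and Woodruff (2020).

**Chasing a Missing Center.** For Theorem 3, we add about $k$ *switches* and supply too few centers for them. The switches that go short determine the query. As in Asi et al. (2023) and Li, Wang and Ye (2026), the adversary repeatedly penalizes the algorithm's current choice. It gets about $k$ queries for each increase of the optimum.

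The algorithm could escape by taking a center from a reader. We prevent this by making the readers stiff, which weakens their signal by a factor $k^{1/(p-1)}$. The extra queries gain a factor $\sqrt k$, and the gain exceeds the loss when $p>3$.

**Paying for Distance Moved.** Recomputing all centers about $k/\alpha$ times would give error $k^{3/2}/\sqrt\alpha$. Our algorithm instead pays a privacy cost that depends on how far the centers move. We then prove a metric form of consistency: the sum of the $p$th powers of the movements is $\tilde O(k/\alpha)$. The proof builds on an idea from consistent clustering (Fichtenberger et al., 2021; Chan et al., 2025), namely that either many centers are cheap to delete or most centers are stable.

## 2 Preliminaries

Points lie in the ball $U\subset\mathbb R^d$ of diameter 1 around the origin. A stream is a sequence $x_1,\dots,x_n\in U\cup\{\perp\}$, where $\perp$ marks an empty step, and $X_{\le t}$ is the multiset of points received by time $t$. Hidden constants depend only on $p$. Throughout, $\varepsilon\in(0,1]$ and $\delta\le1/2$.

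### 2.1 Online Clustering and Semi-Coresets

Let $\mathrm{opt}_X$ be the least cost of $k$ centers on $X$. Allowing centers outside $U$ does not change it. An output $(C_1,\dots,C_n)$ is a *$(1+\alpha,\beta)$-approximation* if
$$\mathrm{cost}_{X_{\le t}}(C_t)\le(1+\alpha)\,\mathrm{opt}_{X_{\le t}}+\beta\qquad\text{for all }t.$$
An *oblivious* stream is fixed in advance. In an *adaptive* stream, $x_t$ may depend on $C_1,\dots,C_{t-1}$.

In the notation of Cohen et al. (2026), $\tilde X$ is a *$(1+\alpha,\alpha,\beta)$-semi-coreset* of $X$ if every set $C$ of $k$ centers satisfies
$$\tfrac1{1+\alpha}\mathrm{cost}_X(C)-\alpha\,\mathrm{opt}_X-\beta\le\mathrm{cost}_{\tilde X}(C)\le(1+\alpha)\,\mathrm{cost}_X(C)+\beta.$$

### 2.2 Differential Privacy

Two streams are neighbors if replacing one point by $\perp$ turns one into the other. An algorithm is $(\varepsilon,\delta)$-DP if the probabilities $P,P'$ of any set of transcripts on neighboring streams satisfy $P\le e^\varepsilon P'+\delta$. *Adaptive* DP (Jain et al., 2023) requires the same when an adversary chooses the points, and the step at which the two worlds differ, from the transcript so far.

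To *estimate* a function of sensitivity 1 means to run the Laplace mechanism. To *select* a minimizer from a range $\mathcal R$, for a score of sensitivity $\Delta$, means to run the exponential mechanism (McSherry and Talwar, 2007). These calls have error at most $\eta$ with probability $1-\gamma'$ when their privacy parameters are, respectively,
$$\ln(1/\gamma')/\eta\qquad\text{and}\qquad2\Delta\ln(|\mathcal R|/\gamma')/\eta.\tag{1}$$

**Lemma 4** (Fully Adaptive Composition; Whitehouse et al., 2023). *Consider a sequence of calls run in two worlds. Suppose that, given the history, the two output distributions of call $i$ are within a factor $e^{\varepsilon_i}$ of each other, where $\varepsilon_i$ is determined by the history. If always $\sum_i\varepsilon_i^2\le\varepsilon^2/(8\ln(1/\delta))$, then the two transcripts satisfy the $(\varepsilon,\delta)$-DP inequality.*

## 3 Lower Bound for Oblivious Streams

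**Theorem 5** (Oblivious Lower Bound). *For every $p\ge1$ there is a constant $c$ such that the following holds. Let $k\ge2$, $\alpha\ge0$, $\delta\le1/n$, $H=\min\{1/\alpha,(\varepsilon n/k)^{2/3}\}\ge c$ and $d\ge c\log(kH)$. If an $(\varepsilon,\delta)$-DP online algorithm outputs a $(1+\alpha,\beta)$-approximation with probability at least $2/3$ on every oblivious stream, then*
$$\beta\ge\frac{k\sqrt H}{\varepsilon\log^cH}.$$

In Sections 3 and 4, $D$ is a sufficiently large integer, $m=D+2$, $M=2^D$, $R=\lfloor1/\varepsilon\rfloor$, and $N$ is the largest odd integer at most $M/m^3$. Our instances lie in a ball of radius 50. Scaling them into $U$ changes $\beta$ by the constant factor $100^p$, which we ignore.

### 3.1 From Halfspace Queries to a Privacy Violation

A random *record* $z=(\theta,2y,\sigma)\in\mathbb R^m$, with coordinates $0,\dots,D+1$, has three independent parts:

- $\theta$ is uniform among the $2D+2$ odd integers in $[-2D-1,2D+1]$.
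- $y\in\{0,\pm1\}^D$ has a uniformly random support $S\subseteq[D]$ and uniform signs on $S$.
- $\sigma$ is a uniform sign.

Then $\|z\|\le2m$, and negating any coordinate preserves the law of $z$. A *list* consists of $N$ independent records. For a query $v\in\{\pm1\}^D$, define
$$Q(v)=\sum_{j=1}^N\sigma_j\,\mathrm{sign}(\theta_j+2\langle y_j,v\rangle).$$

**Lemma 6** (Tracing). *Let a mechanism map a list to a function $b:\{\pm1\}^D\to\{\pm1\}$, and let it be $(1,3/\sqrt M)$-DP under removal of a record. Let $\mathcal E$ be an event of probability $2/3$ that is independent of the list. Then, for an independent uniform $v$,*
$$\Pr[\mathcal E\text{ and }b(v)\ne\mathrm{sign}\,Q(v)]=\Omega(m^{-2}).$$

*Proof.* For fixed $y$, the parity $\chi_S(v)=\prod_{i\in S}v_i$ is a function of $\langle y,v\rangle$. Write it as $\phi_y(\langle y,v\rangle)$, with $\phi_y=0$ at all unattained integers. For $\theta=-2i-1$, put $\omega(\theta,y)=(\phi_y(i+1)-\phi_y(i))/2\in[-1,1]$. Telescoping gives
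$$\sum_\theta\omega(\theta,y)\,\mathrm{sign}(\theta+2\langle y,v\rangle)=\chi_S(v).\tag{2}$$

Let $T(v)=\sum_j\sigma_j\omega(\theta_j,y_j)\chi_{S_j}(v)$, so that $\mathbb E\,T(v)^2\le N$. For fixed $v$, the summands of $Q(v)$ are independent uniform signs, independent of all the pairs $(\theta_j,y_j)$. By (2) and Khintchine's inequality,
$$\mathbb E[\mathrm{sign}(Q(v))\,T(v)]=\frac{\mathbb E|Q(v)|}{2D+2}\ge\frac{\sqrt N}{3m}.$$
Call the probability in the lemma $\pi$. By the independence of $\mathcal E$ and Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal E}\,b(v)T(v)]\ge\frac{2\sqrt N}{9m}-2\sqrt{\pi N}.\tag{3}$$

On the other hand, $\mathbb E_v[b(v)T(v)]\le\sum_j|\hat b(S_j)|$, where $\hat b(S)=\mathbb E_v[b(v)\chi_S(v)]$. Let $b'$ be the output when record $j$ is removed. It is independent of $S_j$, so Parseval's identity gives $\mathbb E|\hat b'(S_j)|\le M^{-1/2}$. Privacy then gives $\mathbb E|\hat b(S_j)|\le(e+3)M^{-1/2}$. Hence the left side of (3) is $O(N/\sqrt M)=O(\sqrt N/m^{3/2})$, which forces $\pi=\Omega(m^{-2})$. ∎

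### 3.2 From Centers to Halfspace Queries: The Reader

Let $E\subseteq\mathbb R^d$ have orthonormal basis $e_0,\dots,e_{D+1},f_0,f_1,f_2$, and identify $\mathbb R^m$ with the span of the $e_i$. Let $\pi_i$ be the reflection negating $e_i$. Put $h=m^{-15}$. Given a positive integer $W$ and a radius $0<r\le h^2$, set
$$a=h^2r,\qquad K=\Big\lceil\frac{W}{4h^2r^{p-1}}\Big\rceil,\qquad P=\lceil m^2R\sqrt N\rceil,\qquad\kappa=\frac{aR\sqrt N}{m^5}.$$
A *reader* is a multiset with three parts:

- two *cores*, consisting of $K$ copies of each of the eight points $\pm hf_0\pm rf_1$ and $\pm hf_0\pm rf_2$;
- a *frame*, consisting of $W$ copies of each $\pm e_i$;
- at most $hW$ *light points*, which are unit vectors in $E$ orthogonal to $f_0$.

A set of centers *breaks* the reader if $hf_0$ or $-hf_0$ has no center within distance $h/2$. Write a pair that does not break it as $c_\pm=\pm hf_0+au_\pm$ with $\|au_\pm\|\le h/2$. The pair is *in state* $s\in\{\pm1\}^m$ if $\|u_+-s\|$ and $\|u_-+s\|$ are at most $m^{-6}$. Its *answer* is then $s_0s_{D+1}$. Applying $\pi_i$ to the pair negates $s_i$.

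**Lemma 7** (Reader States).

*(a) The optimal two-center cost of a reader is $O(mW)$. Any centers that break it cost $\Omega(m^{15}(h/r)^{p-1}W)$.*

*(b) Every pair of centers whose cost is within $haW$ of that optimum is in some state.*

The proof is a Taylor expansion, given in Appendix A.

We embed a record as the light point $\iota(z)=z/(2m)+\sqrt{1-\|z\|^2/(4m^2)}\,f_1$. A *probe for $(i,v_i)$* is a point
$$\pm(e_0+v_ie_i)/\sqrt2+x^\perp,\qquad x^\perp\perp E,\quad\|x^\perp\|\le50.$$
A multiset $Y$ *asks* $v$ if it is the union of a multiset invariant under every $\pi_i$, of $R$ copies of each $\iota(z_j)$, and of at least $P$ probes for $(i,v_i)$ for each $i\in[D]$.

**Lemma 8** (Readout). *For each $v$, a random list has the following two properties with probability $1-O(m^{-3})$, in which case we call it* decisive *for $v$. Let $C$ be any pair in a state $s$ whose answer is not $\mathrm{sign}\,Q(v)$.*

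*(a) If $s_0s_i=v_i$ for all $i\in[D]$, then applying $\pi_{D+1}$ to $C$ lowers the cost of the $RN$ record points by more than $\kappa$.*

*(b) If $Y$ asks $v$, then applying some $\pi_i$ to $C$ lowers $\mathrm{cost}_Y(C)$ by more than $\kappa$.*

*Proof.* For $C$ in state $s$ and $x\perp f_0$ with $\|x\|=O(1)$, expanding the square gives
$$\mathrm{dist}(x,C)^2=\|x\|^2+h^2-2a\big(|\langle x,s\rangle|+O(m^{-6})\big).\tag{4}$$
In particular,
$$\mathrm{dist}(\iota(z),C)^p=(1+h^2)^{p/2}-pa\Big(\frac{|\langle z,s\rangle|}{2m}+\rho_z(C)\Big),\qquad|\rho_z(C)|=O(m^{-6}).$$
By the symmetry of $z$, both $\mathbb E|\langle z,s\rangle|$ and $\mathbb E\rho_z(C)$ are unchanged when $C$ is reflected.

With probability $1-2^{-m}$, for all states $s$ and all pairs $C$ in a state,
$$\sum_j\frac{|\langle z_j,s\rangle|-\mathbb E|\langle z,s\rangle|}{2m}=O(m\sqrt N),\qquad\sum_j\big(\rho_{z_j}(C)-\mathbb E\rho_z(C)\big)=O\Big(\frac{\sqrt N}{m^5}\Big).\tag{5}$$
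The first bound follows from Hoeffding's inequality and $|\langle z,s\rangle|\le4m$. For the second, fix $s$. Then $\rho_z$ is an $O(1)$-Lipschitz function of $2(m+4)$ parameters: the projections of $u_\pm$ on $E$, and their distances from $E$. A $1/N$-net of these parameters, over all $s$, has $e^{O(m^2)}$ elements. Hoeffding's inequality and a union bound give (5) on the net, and passing to all $C$ adds only $O(1)$.

Since $Q(v)$ is a sum of $N$ uniform signs, $|Q(v)|\ge\sqrt N/m^3$ with probability $1-O(m^{-3})$. Assume this and (5).

For (a), let $b$ be the answer. As $\theta+2\langle y,v\rangle$ is odd,
$$\sum_j|\langle z_j,s\rangle|=\sum_j|\theta_j+2\langle y_j,v\rangle|+b\,Q(v).$$
Negating a wrong $b$ therefore saves $paR\big(|Q(v)|/m-O(\sqrt N/m^5)\big)>\kappa$.

For (b), reflections do not change the cost of the invariant part of $Y$. Also, $\pi_{D+1}$ fixes every probe, so (a) handles the case where $s_0s_i=v_i$ for all $i$. Otherwise apply $\pi_i$ for some $i$ with $s_0s_i\ne v_i$. For each probe $x$ for $(i,v_i)$, the value $|\langle x,s\rangle|$ rises from 0 to $\sqrt2$. By (4), this saves $\Omega(aP)$ in total. The other probes are fixed by $\pi_i$. By (5), the records lose only $O(aRm\sqrt N)=o(aP)$. The net saving exceeds $\kappa$. ∎

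### 3.3 Putting Things Together: Proof of Theorem 5

All three of our lower bounds end with the following lemma.

**Lemma 9** (Many Readers). *Let $\delta\le1/n$ and $n\ge R\sqrt M$. Give an $(\varepsilon,\delta)$-DP algorithm $R$ copies of each record point of $G$ independent lists, followed by points that do not depend on the lists. If the algorithm is adaptively DP, these points may depend on its outputs. Compute signs $b_g(v)$ from the transcript.*

*Call the run* good *if, for every $v$, at most $G/m^3$ lists $g$ are decisive for $v$ and have $b_g(v)\ne\mathrm{sign}\,Q_g(v)$. Then for some choice of the lists, the run is good with probability less than $2/3$.*

*Proof.* Suppose not. Using extra randomness, choose an event $\mathcal E$ that implies goodness and has probability exactly $2/3$ given any lists. It is independent of the lists. By Lemma 8 and averaging, some $g$ satisfies
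$$\Pr[\mathcal E\text{ and }b_g(v)\ne\mathrm{sign}\,Q_g(v)]=O(m^{-3}).$$
Treat the other lists as internal randomness. By group privacy, $b_g$ is $(1,eR\delta)$-DP in list $g$, and $eR\delta\le3/\sqrt M$. This contradicts Lemma 6. ∎

To place many gadgets, fix $k$ unit vectors $\zeta_1,\zeta_2,\dots$ in dimension $O(\log k)$ with pairwise inner products at most $1/2$. Let $\Lambda=20$. Gadgets are translated to origins in $E^\perp$ that are at least $2\Lambda$ apart. The *zone* of a gadget is the open ball of radius $\Lambda$ about its origin. A *pin* is a gadget made of $4K$ copies of its origin. It is broken if it has no center within $h/2$, and the cost bound of Lemma 7(a) then applies to it as well.

*Proof of Theorem 5.* Take $r=h^2$ and $W=\lceil(RN+4DPM)/h\rceil$. Place $G=\lfloor k/2\rfloor$ readers, and one pin if $k$ is odd, at the origins $2\Lambda\zeta_g$. Insert $R$ copies of an independent list in each reader, and then the cores, the frames and the pin. For each $v\in\{\pm1\}^D$ in turn:

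1. In each reader, for each $i\in[D]$, insert $P$ copies of each of $\pm(e_0+v_ie_i)/\sqrt2$.
2. Let $b_g(v)$ be the answer of the centers in zone $g$, or 1 if they are not a pair in a state.
3. In each reader, for each $i\in[D]$, insert $P$ copies of each of $\pm(e_0-v_ie_i)/\sqrt2$.

The points inserted in a finished round form a multiset invariant under all $\pi_i$. So in step 2, every reader asks $v$.

We claim that the run is good if the output always costs at most $\mathrm{opt}+G\kappa/m^3$. The *quota* of a reader is two centers, and that of a pin is one. The *excess* of a gadget is the cost of its points under the output, minus their optimal cost with its quota. The excesses sum to at most $G\kappa/m^3$.

Call a gadget *regular* if it is unbroken and its zone holds exactly its quota. Its points are then served from its zone, so its excess is nonnegative. A broken gadget has excess $\Omega(m^{15}W)$. Every remaining gadget exceeds its quota and has excess at least $-O(mW)$. Counting centers shows that there are at most two of these for each broken gadget. So the irregular gadgets have average excess at least $W\ge\kappa$.

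It follows that all but $G/m^3$ readers are regular with excess at most $\kappa\le haW$. Each of these is in a state by Lemma 7(b), and no reflection improves it by more than $\kappa$. By Lemma 8(b), its answer is correct if its list is decisive. This proves the claim.

For a constant $c_1$, both the stream length and the optimum are at most $kRM^{3/2}m^{c_1}$, while $G\kappa/m^3\ge kR\sqrt M/m^{c_1}$. Choose the largest $D$ with $Mm^{2c_1+1}\le H$. Then the stream fits in $n$ steps, and we pad it with $\perp$. Also $\alpha\,\mathrm{opt}\le G\kappa/(2m^3)$. Lemma 9 now forces
$$\beta>\frac{G\kappa}{2m^3}\ge\frac{k\sqrt H}{\varepsilon\log^{O(1)}H}.$$
The dimension used is $m+3+O(\log k)$. ∎

**Corollary 10** (Semi-Coresets). *For every $p\ge1$ there is a constant $c$ such that the following holds. Let $k\ge2$, $0<\alpha\le1/c$, $d\ge c\log(k/\alpha)$, $n\ge k/(\varepsilon\alpha^2)$ and $\delta\le1/n$. If an $(\varepsilon,\delta)$-DP algorithm, even a static one, outputs a $(1+\alpha,\alpha,\beta)$-semi-coreset with probability at least $2/3$ on every input of at most $n$ points, then $\beta\ge k/(\varepsilon\alpha\log^c(1/\alpha))$.*

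*Proof.* Let $X$ contain only the $GRN$ record points of the instance above. For $b\in\{\pm1\}^G$, let $C(v,b)$ put in zone $g$ the pair with $u_\pm=\pm(1,v,b_g)$. If $k$ is odd, put the last center at the pin's origin. Each $C(v,b)$ costs $O(GRN)$ on $X$, so the semi-coreset gives its cost up to $O(\alpha GRN)+\beta$.

Let $b(v)$ minimize the cost of $C(v,b)$ on the semi-coreset. By Lemma 8(a), at most $O(\alpha GRN+\beta)/\kappa$ decisive lists get a wrong sign. Choose $M=\alpha^{-2}/\log^{\Theta(1)}(1/\alpha)$ so that $\alpha RN\le\kappa/m^4$. Lemma 9 gives $\beta=\Omega(G\kappa/m^3)$, as claimed. ∎

## 4 From Adaptivity to Superlinear Error

**Theorem 11** (Adaptive Lower Bound). *For every $p>3$ there is a constant $c$ such that the following holds. Let $k\ge2$, $0<\alpha\le\min\{k^{-4},1/c\}$, $d\ge c\log(1/\alpha)$, $n\ge1/(\varepsilon\alpha^3)$ and $\delta\le1/n$. If an adaptively $(\varepsilon,\delta)$-DP online algorithm outputs a $(1+\alpha,\beta)$-approximation with probability at least $2/3$ against every adaptive adversary, then*
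$$\beta\ge\frac{k^{3/2-1/(p-1)}}{\varepsilon\sqrt\alpha\,\log^c(1/\alpha)}.$$

*Proof.* If $k=O(\log(1/\alpha))$, this follows from Theorem 5, so assume otherwise.

**Parameters.** Let $J=2^{D_0}$ be the largest power of two with $7J\le k$. Choose the largest $D$ with $Mm^{14}\le J/\alpha$. Then $J^{4.5}\le M$ and $D_0<D\le J$. Set
$$r=h^2J^{-1/(p-1)},\qquad W=\lceil PaM/J\rceil,\qquad B=\lceil m^2JPa\rceil,\qquad w_0=3BM/J,\qquad L=mJ^2P.$$
Since $p>3$, we have $a^2\ge h^8/J$ and $a^{p+1}\ge h^{4(p+1)}/J^2$. Also $M/J^4\ge M^{1/9}$ exceeds any fixed power of $m$. Hence
$$RN\le hW,\qquad w_0=\Theta(m^2JW),\qquad L=o(haW),\qquad L=o(w_0a^p).\tag{6}$$

**Construction.** Use two orthogonal copies, inside $E^\perp$, of the space containing the vectors $\zeta_g$.

- *Readers.* Place $J$ readers at the origins $\big((\Lambda+\sqrt{\Lambda^2+1/2})\,\zeta_g,\,0\big)$. The light points of each are $R$ copies of its list.
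- *Switches.* Switch $j$ has origin $o_j=(0,2\Lambda\zeta_j)$ and two *sites*, $o_j$ and $o_j+2f_0$. Each site holds $w_j$ points. Every switch is labeled by a partial assignment to $v$. There are $J$ *main* switches, one for each assignment to the first $D_0$ coordinates. There are $2(D-D_0)$ *auxiliary* switches, one for each assignment to a single later coordinate.
- *Links.* For each reader $g$, each switch $j$, and each pair $(i,v_i)$ in the label of $j$, insert the two points $\pm(e_0+v_ie_i)/\sqrt2+(\Lambda\zeta_g,\Lambda\zeta_j)$. Use $P$ copies for a main switch and $D_0P$ copies for an auxiliary one. Every switch then has exactly $2D_0JP$ links, and there are $O(L)$ links in all.
- *Pins.* Give each switch a quota of two, and let $D_1=D-D_0+1$. Add pins, placed like further readers, until the quotas sum to $k+D_1$.

The records are inserted first. After the readers, links and pins are in place, only the weights $w_j$ change.

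The stream has $M/J$ phases, one for each assignment to the last $D-D_0$ coordinates of $v$. In phase $e=0,1,\dots$, let $w=w_0+3eB$. Raise the auxiliary switches that agree with this assignment to weight $w$, the main switches to $w+B$, and the other auxiliary switches to $w+2B$. Then repeat the following $J$ times:

1. Among the main switches of weight $w+B$, pick one with the fewest centers in its zone. Its label completes the query $v$.
2. Read the signs $b_g(v)$ as in Section 3.3.
3. Raise the picked switch to weight $w+2B$.

Every $v$ is read once, and at these times all weights lie in $[w_0,2w_0]$. We show that the run is good if the output always costs at most $\mathrm{opt}+J\kappa/m^3$. Note that $J\kappa/m^3<\min\{B,L\}$.

**Allocation of Centers.** Let $\Sigma$ be the sum of the $D_1$ smallest values $2w_j$, and let $\mathrm{opt}_g$ be the two-center optimum of reader $g$. Serve the $D_1$ lightest switches from their midpoints, and give every other gadget its quota. This shows that
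$$\mathrm{opt}\le\Sigma+\sum_g\mathrm{opt}_g+O(L)=\Sigma+o(w_0)=O(m^3JW).\tag{7}$$
Breaking a reader or a pin costs $\Omega(m^{15}JW)$, so none is broken.

Suppose that $n_1$ switches have one center in their zone and $n_0$ have none. Then $n_1+2n_0\ge D_1$. A switch of the first kind costs at least $2w_j$, and one of the second kind costs at least $36w_0$. If $n_0>0$ or $n_1>D_1$, the switches cost at least $\Sigma+2w_0$, which contradicts (7). So exactly $D_1$ switches have one center, and we call them *short*. Every other gadget has exactly its quota, and no center lies outside the zones.

**Location of Centers.** Subtract $\mathrm{opt}_g$ from the cost of each reader, and $2w_j$ from the cost of each short switch. What remains of each gadget's cost is nonnegative, and by (7) these remainders sum to $O(L)$.

By (6) and Lemma 7(b), every reader is therefore in a state. Again by (6), each pin, and each site of a switch that is not short, has a center within distance $a$. A center at distance $x$ from the midpoint of a short switch pays at least $2w_j(1+x^2)^{p/2}\ge2w_j(1+x^p)$ to serve it, so $x\le a$ as well.

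Up to $o(1)$, the squared distances from a link are as follows.

| Target | Squared distance |
|---|---|
| nearer site of its switch | $2\Lambda^2+1$ |
| centers of its reader | $2\Lambda^2+3/2$ |
| midpoint of its switch | $2\Lambda^2+2$ |
| centers of any other gadget | at least $4\Lambda^2$ |

So a link is served by its reader if its switch is short, and by its switch otherwise.

**The Short Switches Are the Lightest.** Suppose that a short switch is heavier than one that is not short. Their weights differ by at least $B$. Put centers on the two sites of the first and on the midpoint of the second. This saves at least $2B$ on the switches.

Equally many links pass from readers to a site and from a site to readers. The cost of a link is one fixed number up to $O(a\sqrt m)$ when its reader serves it, and another fixed number up to $O(a)$ when its switch serves it. So the links lose only $O(D_0JPa\sqrt m)=o(B)$. The net saving exceeds $B$, a contradiction.

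**Readout.** The short switches are thus the $D_1-1$ auxiliary switches of weight $w$ and the picked main switch. Their labels together form $v$. Hence the points served by each reader's pair form a multiset that asks $v$.

Savings from reflecting different pairs add up. So at most $J/m^3$ readers have a reflection that saves more than $\kappa$. By Lemma 8(b), the run is good.

**Conclusion.** By (7) and the choice of $M$,
$$\alpha\,\mathrm{opt}=O(\alpha m^3PaM)=O(JaR\sqrt N/m^9)=o(J\kappa/m^3).$$
The stream has length at most $kRM^{3/2}m^{O(1)}\le n$, and the dimension is $O(\log(1/\alpha))$. Lemma 9 gives
$$\beta=\Omega(J\kappa/m^3)=J^{1-1/(p-1)}R\sqrt{J/\alpha}\,\big/\,m^{O(1)}.\qquad∎$$

## 5 From Bounded Movement to a Private Algorithm

**Theorem 12** (Upper Bound). *Let $p\ge1$, $q=\max\{2,p\}$, $k\ge2$, $\alpha\in(0,1]$ and $\delta,\gamma\in(0,1/2]$. There is an adaptively $(\varepsilon,\delta)$-DP online algorithm that, against every adaptive adversary, outputs a $(1+\alpha,\beta)$-approximation with probability $1-\gamma$, where*
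$$\beta=\frac{k^{3/2-1/q}\,d}{\varepsilon\sqrt\alpha}\cdot\mathrm{polylog}\Big(\frac n{\delta\gamma}\Big).$$
*The algorithm stores the stream and takes time exponential in $kd\log n$.*

Theorem 2 follows by using $1/H$ in place of $\alpha$. Indeed, if $H<1/\alpha$, then $\mathrm{opt}/H\le n/H=k\sqrt H/\varepsilon$.

We may assume $k\le n$, since all costs are at most $n$. In this section, centers and optima are restricted to a $1/n$-net $V$ of $U$ with $\ln|V|=O(d\log n)$. This raises the optimum by at most $p$. Let $\ell=\lfloor\log_2n\rfloor+1$ and $\Xi=d\ln(n/\gamma)$.

The algorithm makes $O(n\ell)$ estimates and selections. Each uses (1) with a common accuracy $\eta\ge p$ and with $\gamma'=\Theta(\gamma/(n\ell))$. With probability $1-\gamma$ all of them are accurate, and the utility statements below assume this event. They are otherwise deterministic, so they apply to adaptive streams.

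### 5.1 Moving the Centers Privately

For $k$-tuples $C$ and $C'$, let $\mathrm{mov}(C,C')=\sum_i\|c_i-c_i'\|^p$. Write $C_{-A}$ for $C$ without the indices in $A$, and define the cost of deleting $r$ centers by
$$\Delta_r=\min_{|A|=r}\mathrm{cost}_X(C_{-A})-\mathrm{cost}_X(C),\qquad\Delta_k=\infty.$$
The next two lemmas are proved in Appendix B. The first applies chaining, which Błasiok et al. (2019) used for private query release, to the exponential mechanism.

**Lemma 13** (Private Move). *Given public $C\in V^k$ and $\mu\ge1$, one can find a tuple in $V^k$ of cost at most*
$$\min\{\mathrm{cost}_X(C'):\mathrm{mov}(C,C')\le\mu\}+\ell\eta+p$$
*using $\ell$ selections, each with privacy parameter $O(k^{1-1/p}\mu^{1/p}\,\Xi/\eta)$.*

**Lemma 14** (Stability). *Let $0\le r<k$ and $\Delta_{r+1}>0$. Every $k$-tuple $C'$ can be reordered so that*
$$\mathrm{mov}(C,C')\le3r+O\Big(\frac{r+1}{\Delta_{r+1}}\Big)\big(\mathrm{cost}_X(C)+\mathrm{cost}_X(C')\big).$$

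### 5.2 The Algorithm

Each epoch starts from a nearly optimal solution and deletes as many centers as it can afford. The freed centers serve new points. They are chosen on dyadic blocks, as in the insertion-only construction of Andersson et al. (2026). Assume $\alpha\le1/5$.

> **Algorithm 1.** Set $\tau=20\ell\eta$, take any $C\in V^k$, and open an epoch at time 0.
>
> *To open an epoch at time $t_0$, with $X=X_{\le t_0}$:*
>
> 1. Estimate $\mathrm{opt}_X$. If the estimate exceeds $\tau/\alpha$, double $\tau$.
> 2. For $\mu=1,2,4,\dots$, estimate $\min\{\mathrm{cost}_X(C'):\mathrm{mov}(C,C')\le\mu\}-\mathrm{opt}_X$. Stop when the estimate is at most $\eta$ or $\mu\ge k$. Update $C$ by Lemma 13.
> 3. By binary search on estimates, find $r<k$ with $\Delta_r\le\tau+\eta$ and $\Delta_{r+1}\ge\tau-\eta$.
> 4. Select a set $A$ of $r$ indices minimizing $\mathrm{cost}_X(C_{-A})$. Output $C^0=C_{-A}$.
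>
> *At each later time $t$:*
>
> 5. For each *block* $I=(t_0+(i-1)2^j,\,t_0+i2^j]$ that ends at $t$, select $\lfloor r/\ell\rfloor$ centers $B_I$ minimizing the cost of $C^0\cup B_I$ on the points of $I$. Estimate that cost.
> 6. Partition $(t_0,t]$ into at most $\ell$ blocks. If their estimates sum to at most $\tau$, output $C^0$ together with their sets $B_I$. Otherwise the epoch is *complete*, and a new one opens at $t$.

Every output has at most $k$ centers and can be padded to exactly $k$.

**Lemma 15** (Accuracy). *Every output costs at most $\mathrm{opt}+4\tau$. Throughout each epoch, $\mathrm{opt}\le3\tau/\alpha$ and $\tau\le\max\{20\ell\eta,\,4\alpha\,\mathrm{opt}\}$.*

*Proof.* After steps 2 and 4,
$$\mathrm{cost}_X(C)\le\mathrm{opt}_X+\tau/4,\qquad\mathrm{cost}_X(C^0)\le\mathrm{opt}_X+2\tau.\tag{8}$$
An output of step 6 pays at most $\tau+\ell\eta$ for the new points, so it costs at most $\mathrm{opt}_X+4\tau$. This proves the first claim. It also shows that the optimum grows by at most $4\tau+1\le\tau/\alpha$ in an epoch.

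By induction, $\mathrm{opt}_X\le2\tau/\alpha$ after step 1, which gives the second claim. Finally, $\tau$ is doubled only when $\mathrm{opt}_X\ge\tau/(2\alpha)$, which gives the third. ∎

**Lemma 16** (Total Movement). *The sum of $r+\mu$ over all epochs is $O(k\ell^3/\alpha)$.*

*Proof.* Charge each complete epoch its own $r$ and the value $\mu'$ that the next epoch chooses for $\mu$. This leaves only $O(k)$ uncharged. Apply Lemma 14 with $C'$ optimal at the end of the epoch. By Lemma 15 and the stopping rule in step 2,
$$r+\mu'=O\Big(1+r+\frac{(r+1)\tau}{\alpha\Delta_{r+1}}\Big).\tag{9}$$

There are $O(\ell)$ values of $\tau$. Fix one. Let $O=(o_1,\dots,o_k)$ be optimal at the end of the last complete epoch with this value. Let $\omega_j$ be the cost of its $j$th cluster, so that $\sum_j\omega_j\le3\tau/\alpha$.

Consider a complete epoch with this $\tau$, with old points $X$ and new points $Y$. Let $X_j$ and $Y_j$ be their parts in cluster $j$. With $0/0=0$, define
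$$s_j=\frac{|Y_j|}{|X_j|+|Y_j|},\qquad S=\sum_js_j,\qquad Z=\mathrm{cost}_Y(O)+\sum_js_j\omega_j.$$
Over the epochs, each $s_j$ sums to at most $1+\ln n$. So $S$ sums to $O(k\ell)$, and $Z$ sums to $O(\ell\tau/\alpha)$.

For a small constant $c_0$, only $O(\ell/\alpha)$ epochs have $Z\ge c_0\tau$, and each of them is charged $O(k)$. It remains to prove that
$$r+\mu'=O(\ell S/\alpha)\quad\text{whenever }Z<c_0\tau.\tag{10}$$

**Proof of (10).** Let $g_j=\max\{0,\mathrm{cost}_{X_j}(C^0)-\mathrm{cost}_{X_j}(o_j)\}$. The triangle inequality gives $|X_j|\,\mathrm{dist}(o_j,C^0)^p=O(\omega_j+g_j)$. If $s_j\le1/2$, then $|Y_j|\le2s_j|X_j|$, and therefore
$$\mathrm{cost}_{Y_j}(C^0)=O\big(\mathrm{cost}_{Y_j}(o_j)+s_j\omega_j+s_jg_j\big).$$

Since the epoch is complete, adding any $\lfloor r/\ell\rfloor$ centers to $C^0$ leaves cost at least $\tau-2\ell\eta\ge\tau/2$ on $Y$. Suppose that $T\subseteq[k]$ has at most $\lfloor r/\ell\rfloor$ elements and contains every $j$ with $s_j>1/2$. Adding the centers $o_j$ for $j\in T$ gives $\tau/2=O(Z+S\max_{j\notin T}g_j)$. For small $c_0$, this means that
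$$S\cdot\max_{j\notin T}g_j=\Omega(\tau).\tag{11}$$

*Case $r\ge1$.* Adding $r$ centers to $C^0$ gives a feasible solution. So by (8), any $r$ of the $g_j$ sum to at most $2\tau$. Let $b=\lfloor r/(2\ell)\rfloor$, so that $b+1\le r$.

If more than $b$ indices have $s_j>1/2$, then $S\ge(b+1)/2$. Otherwise, let $T$ consist of those indices and the $b$ indices with the largest $g_j$. Outside $T$ we have $g_j\le2\tau/(b+1)$, so (11) gives $S=\Omega(b+1)$. Either way $r=O(\ell S)$. Since $\Delta_{r+1}\ge\tau/2$, (9) implies (10).

*Case $r=0$.* If some $s_j>1/2$, then $S>1/2$, and (9) again implies (10). Otherwise take $T=\emptyset$.

Replace the center of $C$ that is cheapest to delete by $o_j$. The result costs at least $\mathrm{opt}_X$, so $g_j\le\Delta_1+\tau/4=O(\Delta_1)$. Also $g_j\le\mathrm{cost}_X(C)=O(\tau/\alpha)$. By (11), $S=\Omega(\tau/\Delta_1)$ and $S=\Omega(\alpha)$. Substituting both in (9) gives (10). ∎

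### 5.3 Putting Things Together: Proof of Theorem 12

Let $\rho=\varepsilon^2/(8\ln(1/\delta))$. For a large constant $c_2$, set
$$\eta=\frac{c_2\,\ell^2\,\Xi\,k^{3/2-1/q}}{\sqrt{\alpha\rho}}.$$
We add a safeguard to Algorithm 1. If a call in steps 1–4 would take the sum of the squared privacy parameters of all such calls above $\rho/2$, the algorithm stops making calls and repeats its last output forever.

**Privacy.** The point on which the two worlds differ is read by at most $2\ell$ calls in step 5, each with parameter $O(k\Xi/\eta)$. Their squares sum to at most $\rho/2$. Given the history, every other call in step 5 has the same distribution in both worlds. Lemma 4 now applies to the sequence of all calls, and the outputs are functions of their results.

**Utility.** In one epoch, steps 1–4 make $O(\ell)$ calls. Since $1\le\mu\le2k$ and $r<k$,
$$\big(k^{1-1/p}\mu^{1/p}\big)^2=O\big(k^{2-2/q}\mu\big),\qquad(r+1)^2\le k^{2-2/q}(r+\mu).$$
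So each call has squared parameter $O(k^{2-2/q}(r+\mu)\Xi^2/\eta^2)$. By Lemma 16, the total over an accurate run without the safeguard is
$$O\Big(\frac{\ell^4\,\Xi^2\,k^{3-2/q}}{\alpha\eta^2}\Big)\le\frac\rho2.$$
Hence, with probability $1-\gamma$, the safeguard is never used. Lemma 15 then gives ratio $1+16\alpha$ and additive error $O(\ell\eta)$. Running the algorithm with $\alpha/16$ completes the proof. ∎

## 6 Conclusion and Open Questions

For $k$-means and $k$-median in dimensions between a sufficiently large logarithm and $\mathrm{polylog}(n)$, and for $0<\delta\le1/n$, our bounds determine the trade-off between a ratio close to one and the additive error, up to $\mathrm{polylog}(n/\delta)$ factors. They also show that this trade-off fails on adaptive streams when $p>3$. The following questions remain.

- **Dimension:** Our upper bound has a factor $d$. Is the right error for $k$-means $\tilde\Theta(k(\sqrt d+1/\sqrt\alpha)/\varepsilon)$?
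- **The Exponent of $k$:** The bounds do not meet for $p>2$. Is the error linear in $k$ for $2<p\le3$? Does Theorem 11 need adaptivity?
- **Pure-DP:** The lower bounds apply to $\delta=0$, but the algorithm needs $\delta>0$.
- **Space and Consistency:** Algorithm 1 stores the stream and may replace its block centers at every step. Can the same error be attained in small space and with few center changes?

## References

- J. D. Andersson, B. Aryanfard, A. Chaturvedi, M. Henzinger. Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error. arXiv:2612.43976, 2026.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
- T.-H. H. Chan, S. H.-C. Jiang, T. Wu, M. Zhao. Online clustering with nearly optimal consistency. ICLR 2025.
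- E. Cohen, V. Doroshenko, B. Ghazi, P. Kamath, A. Knop, R. Kumar, E. Leeman, P. Manurangsi, A. Sealfon, M. Swanberg. Online differentially private consistent clustering. arXiv:2608.27896, 2026.
- M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML 2024.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
- A. Epasto, T. Mukherjee, P. Zhong. Differentially private clustering in data streams. arXiv:2307.07449, 2023.
- H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent $k$-clustering for general metrics. SODA 2021.
- P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
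- B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.
- Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA 2020.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
- N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
- J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully-adaptive composition in differential privacy. ICML 2023.

## A Missing Proofs from Section 3

*Proof of Lemma 7.* The definition of $K$ gives $4Kr^{p-2}a=(1+O(h^2))W$.

(a) Centers at $\pm hf_0$ cost $8Kr^p+O(mW)$, and $8Kr^p=O(Wr/h^2)=O(W)$. If the reader is broken, one core pays at least
$$4K(h/2-r)^p=\Omega(Wh^{p-2}r^{1-p})=\Omega(m^{15}(h/r)^{p-1}W).$$

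(b) By (a), the pair does not break the reader, so each core is served by its own center. Let
$$\varphi(u)=\frac14\sum_{x\in\{\pm f_1,\pm f_2\}}\|x-u\|^p-1,\qquad\|u\|_*^2=\|u\|^2+\frac{p-2}2\big(\langle u,f_1\rangle^2+\langle u,f_2\rangle^2\big).$$
Then $\|u\|_*^2\ge\|u\|^2/2$. The function $\varphi$ is convex and nonnegative, with $\varphi(u)=\frac p2\|u\|_*^2+O(\|u\|^3)$ for $\|u\|\le1/2$.

Let $\bar u=\max\{\|u_+\|,\|u_-\|\}$, so that $a\bar u\le h/2$. For a unit vector $x\perp f_0$,
$$\mathrm{dist}(x,C)^p=(1+h^2)^{p/2}-pa\big(\max\{\langle x,u_+\rangle,\langle x,u_-\rangle\}+O(h\bar u)\big).$$
Let $\Psi$ be the cost of the pair minus the cost at $u_\pm=0$, divided by $paW$. Summing over the cores, the frame and the light points gives
$$\Psi=\frac{1+O(h^2)}{ph^4}\big(\varphi(h^2u_+)+\varphi(h^2u_-)\big)-\sum_i|\langle u_+-u_-,e_i\rangle|+O(mh\bar u).$$

Suppose first that $\bar u\le m$. Let $s_i$ be the sign of $\langle u_+-u_-,e_i\rangle$, with ties broken arbitrarily. Completing the square gives
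$$\Psi=\tfrac12\|u_+-s\|_*^2+\tfrac12\|u_-+s\|_*^2-m+O(m^2h).\tag{12}$$
In particular, the optimum has $\Psi\le-m+O(m^2h)$, and so does any pair within $haW$ of it.

If $\bar u>m$, convexity makes the core term at least $m\bar u/5$. The other terms are $O(\sqrt m\,\bar u)$ in absolute value, so $\Psi>0$, which is impossible. Hence (12) applies, and it gives $\|u_+-s\|^2+\|u_-+s\|^2=O(m^{-13})$. The pair is in state $s$. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 13.* Let $\mathcal K=\{C'\in V^k:\mathrm{mov}(C,C')\le\mu\}$. For $C'\in\mathcal K$, let $C'^{(j)}$ have $i$th entry $c_i'$ if $\|c_i'-c_i\|>2^{-j}$, and $c_i$ otherwise. Then $C'^{(0)}=C$, and $C'^{(j)}$ determines $C'^{(j-1)}$. Define
$$\mathrm{val}_j(F)=\min\{\mathrm{cost}_X(C'):C'\in\mathcal K,\ C'^{(j)}=F\}.$$
Start from $F_0=C$. For $j=1,\dots,\ell$, select $F_j$ from $\{C'^{(j)}:C'\in\mathcal K,\ C'^{(j-1)}=F_{j-1}\}$, using the score $\mathrm{val}_j(F)-\mathrm{cost}_X(F_{j-1})$. Output $F_\ell$.

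Every $C'$ involved in round $j$ is within $2^{1-j}$ of $F_{j-1}$ in each entry. So the score has sensitivity at most $p2^{1-j}$. A candidate differs from $C$ in at most
$$\min\{k,\mu2^{jp}\}\le2^jk^{1-1/p}\mu^{1/p}$$
entries, and each such entry has at most $k|V|$ choices of index and value. Substituting in (1) gives the stated privacy parameter.

Accuracy gives $\mathrm{val}_j(F_j)\le\mathrm{val}_{j-1}(F_{j-1})+\eta$, and $\mathrm{val}_0(F_0)$ is the minimum over $\mathcal K$. Finally, $\mathrm{cost}_X(F_\ell)\le\mathrm{val}_\ell(F_\ell)+pn2^{-\ell}\le\mathrm{val}_\ell(F_\ell)+p$. ∎

*Proof of Lemma 14.* If $r=k-1$, then $\mathrm{mov}(C,C')\le k\le3r$. So assume $r\le k-2$.

Let $X_i$ be the cluster of $c_i$. Let $c_{\nu(i)}$, with $\nu(i)\ne i$, be a nearest other entry of $C$, at distance $R_i$. Put $\lambda_i=\mathrm{cost}_{X_i}(c_{\nu(i)})$. If $\nu(A)\cap A=\emptyset$, then deleting $A$ raises the cost by at most $\sum_{i\in A}\lambda_i$.

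The graph with edges $\{i,\nu(i)\}$ is 3-colorable, so any $3r+1$ indices contain such a set $A$ of size $r+1$. Hence at most $3r$ indices have $\lambda_i<\Delta_{r+1}/(r+1)$.

Let $d_i=\mathrm{dist}(c_i,C')$ and $L_i=\mathrm{cost}_{X_i}(C)+\mathrm{cost}_{X_i}(C')$. Let $\theta_i=\min\{1,2d_i/R_i\}$, with $\theta_i=1$ if $R_i=0$. The triangle inequality gives $|X_i|d_i^p=O(L_i)$ and $\lambda_i=O(L_i+|X_i|R_i^p)$. Thus $\lambda_i\theta_i^p=O(L_i)$.

The open balls of radius $R_i/2$ about the $c_i$ are disjoint. So the entries with $\theta_i<1$ have distinct nearest entries in $C'$. Match them to these, and match the rest arbitrarily. Since $U$ has diameter 1, entry $i$ moves by at most $\theta_i$. Therefore
$$\mathrm{mov}(C,C')\le\sum_i\theta_i^p\le3r+O\Big(\frac{r+1}{\Delta_{r+1}}\Big)\sum_iL_i.\qquad∎$$
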